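\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{\bf Conditions for Transport over Discrete-time Nonlinear Systems using Deterministic and Time-Invariant Feedback Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the exact transport of a probability measure by a discrete-time control system in a fixed number of steps. Elamvazhuthi, Grover and Berman solved this problem with time-varying stochastic feedback, assuming that every target state is reachable from every initial state. We give conditions under which the randomization, and then the dependence on time, can be removed. For any Borel system on Polish spaces, a given initial measure can be steered to every measure on a Borel target set, by deterministic feedback and without atoms before the final time, if and only if each target point is reachable from almost every initial state while avoiding any prescribed countable set. Under a stronger, two-sided avoidance condition, one time-invariant deterministic law suffices. This condition follows from pairwise reachability if the system is smooth and nondegenerate almost everywhere, the input set is a convex body, and both measures have densities. If also the supports are compact and the running and point-to-point costs are continuous, such laws have the same infimal cost as time-varying stochastic laws. The main tool is a purification theorem that preserves the terminal measure and finitely many bounded expected costs exactly. The laws obtained are Borel, and the proof is not constructive.
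\end{abstract}

\section{INTRODUCTION}

We study a form of the {\it optimal transport problem} \cite{villani} in which mass must move along the trajectories of a control system. A population of identical agents, such as a robotic swarm, is described by a probability measure. Each agent chooses its input from its own current state, and the population must have a prescribed distribution at a prescribed time. We ask whether the agents need a source of randomness, or a clock, to accomplish this.

For general discrete-time nonlinear systems, the basic result is due to Elamvazhuthi, Grover and Berman \cite[Theorem IV.5]{EGB}. They showed that time-varying stochastic feedback suffices if the dynamics are continuous, the input set and the supports are compact, and every target state is reachable from every initial state. They also posed the deterministic problem and left conditions for its solvability to future work. Terpin, Lanzetti and D\"orfler \cite{TLD} later reduced optimal steering to static transport. Their input at a given stage is deterministic if the transport plan at that stage is induced by a map. Wu and Rantzer \cite{WR} developed a duality theory and related the problem to that of Monge. The inputs in their comparison with the Monge problem are functions of the initial state, and such inputs cannot always be replaced by functions of the current state (see Example 2). Ito and Kashima \cite{IK} recently characterized finite-cost feasibility for entropy-regularized steering, whose policies are randomized. Time-invariant laws have been studied for asymptotic stabilization by stochastic feedback \cite{BEB} and for fully actuated transport in continuous time \cite{DF}.

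The removal of randomization, or {\it purification}, goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Feinberg and Piunovskiy \cite{FP1,FP2} proved purification theorems for Markov decision processes with nonatomic transitions and finitely many criteria. In our problem the transitions are Dirac measures, and the terminal condition generally imposes infinitely many constraints. The closest results concern a single step. Sudakov \cite{sudakov} showed that a coupling with a density with respect to the product of its nonatomic marginals is a mixture of couplings induced by maps. Pratelli \cite{pratelli} showed that the Monge and Kantorovich values agree for a continuous cost and a nonatomic source. Several steps bring a new difficulty: under deterministic feedback, agents that meet can never separate.

We first prove a purification theorem for several steps (Theorem \ref{thm:pure}). It applies when the endpoint coupling has a density with respect to the product of its marginals and each earlier state is conditionally nonatomic given the final state. From it we derive a necessary and sufficient reachability condition for deterministic steering, without intermediate atoms, to all measures on a target set (Theorem \ref{thm:iff}). We also obtain a sufficient condition for steering by one time-invariant deterministic law (Theorem \ref{thm:avoid}). These results need no continuity or compactness. We then verify the latter condition for nondegenerate smooth systems with convex input sets and absolutely continuous measures (Theorem \ref{thm:smooth}), and give conditions under which the optimal value is unchanged (Theorem \ref{thm:value}).

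\section{NOTATION AND TERMINOLOGY}

The state space $X$ and the input set $U$ are nonempty Polish spaces, and $\rho$ is a compatible metric on $X$. All maps are Borel and take values in Polish spaces. We write $\PP(Y)$ for the Borel probability measures on a Polish space $Y$. This space is Polish in the narrow topology. The pushforward of $\mu$ by $f$ is $f_\#\mu$, and the restriction of a measure $Q$ to a set $H$ is $Q|_H$. Finite sets count as countable.

A Borel set $F\subseteq Y\times X$ is {\it thin} if every section $F_y=\{z:(y,z)\in F\}$ is countable. Let $\xi,\eta,\zeta$ be maps on a Polish space with a finite measure $Q$, where $\zeta$ takes values in $X$. We say that $\zeta$ is {\it diffuse given} $\xi$ if $Q\{\zeta\in F_\xi\}=0$ for all thin $F$. The {\it set of conditional atoms} $\{(y,z):Q(\zeta=z\mid\xi=y)>0\}$ is thin. Hence $\zeta$ is diffuse given $\xi$ exactly when almost all its conditional laws are nonatomic.

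The pair $(\xi,\eta)$ is {\it dominated} if its law is absolutely continuous with respect to the product of its marginals. It suffices to have a density with respect to some product of finite measures, since that density can be divided by the two marginal densities. Diffuseness and domination pass to measures $Q'\ll Q$ and to finite sums of measures.

Besides disintegration, we use the following facts from \cite[13.1, 13.11, 15.2, 18.1, 21.10]{kechris}.
\begin{enumerate}[(F1)]
\item Given a Borel subset of a Polish space and finitely many Borel maps on that space, there is a finer Polish topology with the same Borel sets in which the subset is closed and the maps are continuous.
\item An injective Borel map has a Borel image and a Borel inverse.
\item The image $e(S)$ of a Borel set under a Borel map is universally measurable. If it has full measure for a probability measure $\gamma$, there is a Borel map $s$ into $S$ with $e(s(p))=p$ for $\gamma$-almost every $p$.
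\end{enumerate}

\section{PROBLEM FORMULATION}

Fix a horizon $N\geq1$ and a Borel map $T:X\times U\to X$, and consider the system
\begin{equation}\label{eq:sys}
x_{n+1}=T(x_n,u_n),\qquad n=0,\dots,N-1.
\end{equation}
Let $R_N^x$ be the set of states reachable from $x$ in exactly $N$ steps. For an initial measure $\mu_0\in\PP(X)$ and a target measure $\mu^f\in\PP(X)$, the {\it pairwise reachability} hypothesis of \cite{EGB} is
\begin{equation}\label{eq:pair}
\operatorname{supp}\mu^f\subseteq R_N^x\quad\text{for all }x\in\operatorname{supp}\mu_0.
\end{equation}

A stochastic feedback law is a Borel probability kernel $K_n$ from $X$ to $U$. Let $\pi:X\times U\to X$ be the projection. The laws $K_0,\dots,K_{N-1}$ {\it steer} $\mu_0$ to $\mu^f$ if the measures $\nu_n(dx,du)=K_n(x,du)\mu_n(dx)$ satisfy
\begin{equation}\label{eq:lp}
\pi_\#\nu_n=\mu_n,\qquad \mu_{n+1}=T_\#\nu_n\quad(0\leq n<N),\qquad \mu_N=\mu^f.
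\end{equation}
As observed in \cite{EGB}, every solution of \eqref{eq:lp} yields such laws by disintegration. The laws are {\it deterministic} if $K_n(x,\cdot)=\delta_{v_n(x)}$ for Borel maps $v_n:X\to U$.

\begin{problem}\label{prob:ctrl}
({\bf Deterministic and time-invariant controllability}) Do there exist deterministic laws $v_0,\dots,v_{N-1}$ that steer $\mu_0$ to $\mu^f$? Can they be chosen with $v_0=\dots=v_{N-1}$?
\end{problem}

The first question is Problem III.1 of \cite{EGB}. Condition \eqref{eq:pair} does not guarantee a positive answer, even for smooth dynamics and measures with densities, as Example 2 will show.

\begin{problem}\label{prob:opt}
({\bf Equality of optimal values}) Given a running cost $c$, let $V_{\rm st}\leq V_{\rm det}\leq V_{\rm inv}$ be the infima of $\sum_{n=0}^{N-1}\int c\,d\nu_n$ subject to \eqref{eq:lp} over stochastic, deterministic, and time-invariant deterministic laws, respectively. When are these values equal?
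\end{problem}

\section{CONTROLLABILITY ANALYSIS}

To address Problem \ref{prob:ctrl}, we work with measures on trajectories. A {\it trajectory} is a point $(x_0,u_0,\dots,u_{N-1})$ of $\Omega=X\times U^N$, and \eqref{eq:sys} defines each $x_n$ as a map on $\Omega$. A {\it plan} is a measure $P\in\PP(\Omega)$ under which $x_0$ has law $\mu_0$ and $x_N$ has law $\mu^f$. The laws $\nu_n^P$ of $(x_n,u_n)$ under a plan satisfy \eqref{eq:lp}.

A trajectory {\it avoids} a thin set $F\subseteq X\times X$ if
\[
x_n\notin F_{x_N}\qquad(0\leq n<N).
\]
It {\it strongly avoids} $F$ if, in addition, $x_n\notin F_{x_0}$ for $1\leq n<N$ and the states $x_0,\dots,x_{N-1}$ are pairwise distinct.

Let $D\subseteq X$ be Borel. A plan $P$ is {\it dispersed outside $D$} if $(x_0,x_N)$ is dominated and
\begin{equation}\label{eq:disp}
P\{x_n\in F_{x_N}\setminus D\}=0\quad\text{for all thin $F$ and }0\leq n<N.
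\end{equation}
When $D=\emptyset$ we call it {\it dispersed}. It is {\it strongly dispersed} if $(x_0,x_N)$ is dominated and, for each thin $F$, almost every trajectory strongly avoids $F$.

We will color the state space at random, keep the trajectories whose inputs match the colors of their states, and correct the resulting error in the marginals. This gives nearly deterministic plans. We then pass to deterministic ones by the Baire category method, familiar from differential inclusions \cite{DP}.

The first lemma provides the correction. It uses compactness of conditional expectation operators, as in the theory of additive regression \cite{BF}, and a trimming step similar to the rounding of transport plans in \cite{AWR}. The symbol $\E$ denotes expectation under $Q$.

\begin{lemma}\label{lem:repair}
Let $Q\in\PP(\Omega)$. Suppose that the law of $(\xi,\eta)$ has a bounded density with respect to the product of its marginals, and let $g:\Omega\to\R^L$ be bounded. For integrable $f$, set
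\[
\err(f)=\E\big|\E[f|\xi]-1\big|+\E\big|\E[f|\eta]-1\big|+\big|\E[(f-1)g]\big|.
\]
For every $\epsilon>0$ there is $\delta>0$ with the following property. If $f\geq0$ is bounded and $\err(f)<\delta$, then some $\tilde f\geq0$ satisfies $\err(\tilde f)=0$ and $\E|\tilde f-f|<\epsilon$.
\end{lemma}

\begin{proof}
Let $L^2_\xi$ and $L^2_\eta$ be the subspaces of $L^2(Q)$ consisting of functions of $\xi$ and of $\eta$. Define $\Lambda:L^2_\xi\times L^2_\eta\times\R^L\to L^2(Q)$ by $\Lambda(a,b,t)=a+b+t\cdot g$. Its adjoint is $\Lambda^*f=(\E[f|\xi],\E[f|\eta],\E[fg])$.

Let $M$ bound the density. The maps $b\mapsto\E[b|\xi]$ on $L^2_\eta$ and $a\mapsto\E[a|\eta]$ on $L^2_\xi$ are integral operators with kernels bounded by $M$. They are therefore compact, and
\begin{equation}\label{eq:sup}
\|\E[b|\xi]\|_\infty\leq M\|b\|_2,\qquad \|\E[a|\eta]\|_\infty\leq M\|a\|_2.
\end{equation}
Thus $\Lambda^*\Lambda$ is a compact perturbation of the identity. Its range is closed, so it equals $(\ker\Lambda)^\perp$ and contains the range of $\Lambda^*$. By the open mapping theorem, each $e$ in the range of $\Lambda^*$ can be written as
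\begin{equation}\label{eq:open}
e=\Lambda^*\Lambda(a,b,t),\qquad \|(a,b,t)\|\leq C_1\|e\|.
\end{equation}
The constants $C_i$ in this proof do not depend on $e$, $f$ or $\delta$.

Let $\err(f)<\delta\leq1$, and put $f_1=f/\max\{1,\E[f|\xi],\E[f|\eta]\}$. Then $\E[f_1|\xi]\leq1$, $\E[f_1|\eta]\leq1$, and
\[
\E|f-f_1|\leq\E(\E[f|\xi]-1)_++\E(\E[f|\eta]-1)_+\leq\delta.
\]
Hence $\err(f_1)\leq C_2\delta$. The first two components of $e=(e_1,e_2,e_3)=\Lambda^*(1-f_1)$ take values in $[0,1]$, so $\|e\|\leq C_3\sqrt\delta$. Choose $(a,b,t)$ as in \eqref{eq:open}. Then
\[
a=e_1-\E[b+t\cdot g\,|\,\xi],\qquad b=e_2-\E[a+t\cdot g\,|\,\eta].
\]
Since $e_1,e_2\geq0$, the bounds \eqref{eq:sup} and \eqref{eq:open} show that $f_2=\Lambda(a,b,t)$ satisfies $f_2\geq-\sigma$ and $\|f_2\|_2\leq\sigma$, where $\sigma=C_4\sqrt\delta$. Set
\[
\tilde f=\frac{f_1+f_2+\sigma}{1+\sigma}\geq0.
\]
Then $\Lambda^*\tilde f=\Lambda^*1$, that is, $\err(\tilde f)=0$. Finally, $\E|\tilde f-f|\leq\delta+3\sigma$, which is less than $\epsilon$ for small $\delta$.
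\end{proof}

The next lemma carries out the coloring.

\begin{lemma}\label{lem:color}
Let $Q\in\PP(\Omega)$, let $H\subseteq\Omega$ be Borel, and let $\zeta_1,\dots,\zeta_s:\Omega\to X$ be almost surely pairwise distinct. Put $\eta=x_N$ and
\begin{equation}\label{eq:xi}
\xi=(1,\zeta_1)\ \text{ on }H,\qquad \xi=(0,x_0)\ \text{ on }\Omega\setminus H.
\end{equation}
Suppose that $(\xi,\eta)$ is dominated and every $\zeta_a$ is diffuse given $\eta$. Suppose also that $\zeta_2,\dots,\zeta_s$ are diffuse given $\xi$, and that $\zeta_1$ is diffuse given $\xi$ under $Q|_{\Omega\setminus H}$.

Let $j_1,\dots,j_s:\Omega\to\{1,\dots,r\}$, let $g:\Omega\to\R^L$ be bounded, and let $\epsilon>0$. Then there are a map $\kappa:X\to\{1,\dots,r\}$ and a probability measure $Q'\ll Q$, with the same law of $\xi$, law of $\eta$ and integral of $g$ as $Q$, such that
\[
Q'\{\kappa(\zeta_a)=j_a\text{ for all }a\}>1-\epsilon.
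\]
\end{lemma}

\begin{proof}
{\it Step 1: Reduction to a bounded density.} Let $\alpha,\beta$ be the laws of $\xi,\eta$, and let $w$ be the density of their joint law with respect to $\alpha\otimes\beta$. Fix $t\in(0,1/3)$. Choose $M$ such that $w_0=w\one_{\{w\leq M\}}$ has integral greater than $1-t$. Let $A_0,B_0$ be the spaces in which $\xi,\eta$ take values, and define
\[
A_{k+1}=\Big\{x\in A_k:\int_{B_k}w_0(x,y)\,d\beta(y)\geq t\Big\},\quad
B_{k+1}=\Big\{y\in B_k:\int_{A_k}w_0(x,y)\,d\alpha(x)\geq t\Big\}.
\]
Passing from $A_k\times B_k$ to $A_{k+1}\times B_{k+1}$ lowers the integral of $w_0$ by at most $t\alpha(A_k\setminus A_{k+1})+t\beta(B_k\setminus B_{k+1})$. The total loss is at most $2t$. Hence, with $A_\infty=\bigcap_kA_k$ and $B_\infty=\bigcap_kB_k$, the event
\[
\Omega'=\{w(\xi,\eta)\leq M,\ \xi\in A_\infty,\ \eta\in B_\infty\}
\]
has probability greater than $1-3t$. By dominated convergence, the laws of $\xi$ and $\eta$ under $Q|_{\Omega'}$ are at least $t\alpha|_{A_\infty}$ and $t\beta|_{B_\infty}$. So $Q(\cdot\mid\Omega')$ has the bounded density required in Lemma \ref{lem:repair}, and it inherits the present hypotheses. It suffices to treat this measure with $\epsilon/2$ in place of $\epsilon$, multiply the result by $Q(\Omega')$, and add $Q|_{\Omega\setminus\Omega'}$, where $3t<\epsilon/2$. We assume from now on that the density is bounded.

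{\it Step 2: Random colors.} Let $q_i(z)=Q(j_1=i\mid\xi=(1,z))$, chosen as a Borel probability vector on all of $X$. Fix $\theta\in(0,1)$ and put $p_i=(1-\theta)q_i+\theta/r$. Take a sequence of finite Borel partitions of $X$ that separates points, each partition refining the previous one.

Attach independent uniform random variables on $[0,1]$ to the cells of the $k$th partition. Let $\kappa(z)$ be the least $i$ for which the variable of the cell containing $z$ is at most $p_1(z)+\dots+p_i(z)$. Then $\kappa(z)$ has law $p(z)$, and points in distinct cells receive independent colors. Write $\mathbf E_k$ for expectation over this coloring, and set
\[
\chi_a=\frac{\one_{\{\kappa(\zeta_a)=j_a\}}}{p_{j_a}(\zeta_a)},\qquad \chi_I=\prod_{a\in I}\chi_a,\qquad f=\chi_{\{1,\dots,s\}}.
\]
At every point of $\Omega$ we have $0\leq\chi_a\leq r/\theta$ and $\mathbf E_k\chi_a=1$.

Suppose that under some $\lambda\in\PP(\Omega)$ the maps $\zeta_a$, $a\in I$, are almost surely distinct and have nonatomic laws. Then for every bounded $\phi$,
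\begin{equation}\label{eq:lln}
\mathbf E_k\Big|\int(\chi_I-1)\phi\,d\lambda\Big|^2\longrightarrow0\qquad(k\to\infty).
\end{equation}
Indeed, for $\lambda\otimes\lambda$-almost every $(\omega,\omega')$, the $2|I|$ points $\zeta_a(\omega),\zeta_a(\omega')$ are distinct. For large $k$ they lie in distinct cells, and then $\mathbf E_k[(\chi_I(\omega)-1)(\chi_I(\omega')-1)]=0$. Expanding the square and using dominated convergence gives \eqref{eq:lln}.

{\it Step 3: The error.} With $I=\{1,\dots,s\}$, the limit \eqref{eq:lln} applies to $Q$, to almost all its conditional laws given $\eta$, and to almost all its conditional laws given $\xi=(0,x)$. By dominated convergence, the corresponding contributions to $\mathbf E_k\err(f)$ tend to zero.

It remains to consider the conditional law $\lambda$ given $\xi=(1,z)$. Under this law $\zeta_1=z$, so
\[
\int f\,d\lambda=\sum_{i=1}^r\frac{\one_{\{\kappa(z)=i\}}}{p_i(z)}\int\one_{\{j_1=i\}}\,\chi_{\{2,\dots,s\}}\,d\lambda.
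\]
By \eqref{eq:lln}, for almost every $z$ the difference between this quantity and $q_{\kappa(z)}(z)/p_{\kappa(z)}(z)$ tends to zero in mean. Moreover,
\[
\mathbf E_k\Big|\frac{q_{\kappa(z)}(z)}{p_{\kappa(z)}(z)}-1\Big|=\sum_i|q_i(z)-p_i(z)|\leq2\theta.
\]
Therefore $\limsup_k\mathbf E_k\err(f)\leq2\theta$.

Take $\delta$ from Lemma \ref{lem:repair} and choose $\theta<\delta/2$. Some realization of $\kappa$ then has $\err(f)<\delta$. Let $Q'=\tilde fQ$. This measure has the required marginals and integral. Since $f$ vanishes whenever $\kappa(\zeta_a)\neq j_a$ for some $a$, that event has $Q'$-measure at most $\E|\tilde f-f|<\epsilon$.
\end{proof}

To measure the amount of randomization, fix a Borel injection $h:U\to[0,1]$. For a finite measure $\nu$ on $X\times U$, define
\begin{equation}\label{eq:Delta}
\Delta_D(\nu)=\inf_{\phi\in C_b(X)}\int_{(X\setminus D)\times U}|h(u)-\phi(x)|\,d\nu(x,u).
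\end{equation}
The bounded continuous functions are dense in $L^1(\pi_\#\nu)$, so the infimum may also be taken over bounded Borel functions.

\begin{proposition}\label{prop:approx}
Let $\psi:X\times U\to\R^L$ be bounded, and let $\epsilon>0$.
\begin{enumerate}[(a)]
\item If $Q$ is a plan dispersed outside $D$ and $0\leq n<N$, there is a plan $\hat Q$ dispersed outside $D$ with $\Delta_D(\nu_n^{\hat Q})<\epsilon$.
\item If $Q$ is a strongly dispersed plan, there is a strongly dispersed plan $\hat Q$ with $\Delta_\emptyset(\sum_n\nu_n^{\hat Q})<\epsilon$.
\end{enumerate}
In both cases $\hat Q$ can be chosen so that $\int\psi\,d\nu_\ell^{\hat Q}=\int\psi\,d\nu_\ell^Q$ for all $0\leq\ell<N$.
\end{proposition}

\begin{proof}
Choose $r$ and $\epsilon'>0$ with $N(1/r+\epsilon')<\epsilon$. Choose $j:U\to\{1,\dots,r\}$ with $|h-j/r|\leq1/r$. We use Lemma \ref{lem:color} with tolerance $\epsilon'$ and take $\phi=\kappa/r$ in \eqref{eq:Delta}.

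For (b), apply the lemma with $H=\Omega$, $s=N$, $\zeta_a=x_{a-1}$, $j_a=j(u_{a-1})$ and $g=(\psi(x_\ell,u_\ell))_\ell$. The resulting measure $\hat Q=Q'$ is a plan. It is strongly dispersed because $Q'\ll Q$, and $\Delta_\emptyset(\sum_n\nu_n^{\hat Q})\leq N(1/r+\epsilon')$.

In (a), the state $x_n$ need not be diffuse given $x_0$. On the part of $Q$ where this fails, we will cut the trajectories at time $n$ and rejoin them. Let $\mu_\ell$ be the law of $x_\ell$ under $Q$, and let $\Omega_1=\{x_n\notin D\}$. If $Q(\Omega_1)=0$, take $\hat Q=Q$. Otherwise, let $F$ be the set of conditional atoms of $x_n$ given $x_0$, and put
\[
H=\Omega_1\cap\{x_n\in F_{x_0}\}.
\]
By the choice of $F$, the state $x_n$ is diffuse given $x_0$ under $Q|_{\Omega_1\setminus H}$. We claim that
\begin{equation}\label{eq:dom}
(x_n,x_N)_\#(Q|_H)\ll\mu_n\otimes\mu^f.
\end{equation}
Let $Z$ be a Borel $\mu_n\otimes\mu^f$-null set. The set $X'=\{z:\mu^f(Z_z)=0\}$ has full $\mu_n$-measure. For each $x$, the countable union $Y_x=\bigcup_{z\in F_x\cap X'}Z_z$ is $\mu^f$-null. On the event $H\cap\{x_n\in X',\,(x_n,x_N)\in Z\}$ we have $x_N\in Y_{x_0}$. Almost every conditional law of $x_N$ given $x_0$ is absolutely continuous with respect to $\mu^f$, so this event is null. This proves \eqref{eq:dom}.

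Define $\xi$ by \eqref{eq:xi} with $\zeta_1=x_n$. By \eqref{eq:dom} and the domination of $(x_0,x_N)$, the pair $(\xi,x_N)$ is dominated. Thus Lemma \ref{lem:color} applies to $Q(\cdot\mid\Omega_1)$ with $s=1$, $j_1=j(u_n)$ and
\[
g=\big(\one_H\,\psi(x_\ell,u_\ell),\ \one_{\Omega\setminus H}\,\psi(x_\ell,u_\ell)\big)_{0\leq\ell<N}.
\]
Multiply the result by $Q(\Omega_1)$ and add $Q|_{\Omega\setminus\Omega_1}$. We obtain $Q'\ll Q$, with the same law of $\xi$, law of $x_N$ and integral of $g$ as $Q$, such that the law of $(x_n,u_n)$ has $\Delta_D<\epsilon$.

The measures $Q|_H$ and $Q'|_H$ give $x_n$ the same law. Define a finite measure $G$ on $\Omega$ by gluing them along $x_n$. That is, given $x_n=z$, draw $(x_0,u_0,\dots,u_{n-1})$ from its conditional law under $Q|_H$, and independently draw $(u_n,\dots,u_{N-1})$ from its conditional law under $Q'|_H$. Put
\[
\hat Q=G+Q'|_{\Omega\setminus H}.
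\]
The initial segment $(x_0,u_0,\dots,u_{n-1})$ has the same law under $G$ as under $Q|_H$. The final segment $(x_n,u_n,\dots,u_{N-1})$ has the same law under $\hat Q$ as under $Q'$. Also, $Q'|_{\Omega\setminus H}$ and $Q|_{\Omega\setminus H}$ give $x_0$ the same law. Hence $\hat Q$ is a plan with $\Delta_D(\nu_n^{\hat Q})<\epsilon$, and the choice of $g$ gives the required integrals of $\psi$.

It remains to show that $\hat Q$ is dispersed outside $D$. At times $\ell\geq n$, condition \eqref{eq:disp} holds because it holds for $Q'$. The measure $Q'|_{\Omega\setminus H}$ inherits \eqref{eq:disp} and domination from $Q$. Since \eqref{eq:dom} also holds for $Q'|_H$, the conditional law under $G$ of $x_N$, given the initial segment, is almost surely absolutely continuous with respect to $\mu^f$. Therefore
\[
(x_\ell,x_N)_\#G\ll\mu_\ell\otimes\mu^f\qquad(0\leq\ell\leq n).
\]
For $\ell=0$ this gives domination. Condition \eqref{eq:disp} for $Q$, applied to the thin sets $X\times\{z\}$, shows that $\mu_\ell$ has no atoms outside $D$. Fubini's theorem now gives \eqref{eq:disp} for $G$ at times $\ell<n$.
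\end{proof}

We can now prove the purification theorem.

\begin{theorem}\label{thm:pure}
Let $P$ be a plan and let $c:X\times U\to\R^L$ be bounded and Borel.
\begin{enumerate}[(a)]
\item If $P$ is dispersed outside $D$, there are feedback laws $K_n$ that steer $\mu_0$ to $\mu^f$ such that $K_n(x,\cdot)$ is a Dirac measure for all $x\notin D$, and $\mu_0,\dots,\mu_{N-1}$ have no atoms outside $D$.
\item If $P$ is strongly dispersed, a single deterministic law $v:X\to U$, used at every step, steers $\mu_0$ to $\mu^f$ with $\mu_0,\dots,\mu_{N-1}$ nonatomic.
\end{enumerate}
In both cases the laws can be chosen so that
\begin{equation}\label{eq:cost}
\int c\,d\nu_n=\int c\,d\nu_n^P\qquad(0\leq n<N).
\end{equation}
\end{theorem}

\begin{proof}
By (F1), refine the topology of $W=X\times U$ so that $T$, $c$, $h(u)$ and $\one_D(x)$ are continuous on $W$. The topology of $X$ is left unchanged, and $\pi$ remains continuous.

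(a) Let $\mathcal S_0$ consist of the tuples $(\nu_0^Q,\dots,\nu_{N-1}^Q)$ that satisfy \eqref{eq:cost}, where $Q$ ranges over the plans dispersed outside $D$. Its closure $\mathcal S$ in $\PP(W)^N$ is a nonempty Polish space. By continuity, every element of $\mathcal S$ satisfies \eqref{eq:lp} and \eqref{eq:cost}.

The function $\nu\mapsto\Delta_D(\nu_n)$ is an infimum of continuous functions, so $\{\Delta_D(\nu_n)<\epsilon\}$ is open in $\mathcal S$. This set is also dense. Indeed, a basic neighborhood of a point of $\mathcal S_0$ is specified by the integrals of finitely many bounded continuous functions on $W$. Proposition \ref{prop:approx}(a), with $\psi$ consisting of these functions and $c$, gives a point of $\mathcal S_0$ in that neighborhood with $\Delta_D(\nu_n)<\epsilon$.

Next, with $\mu_n=\pi_\#\nu_n$, we have
\[
\sum_{z\notin D}\mu_n(\{z\})^2=\inf_{t>0}\iint\one_{\{x,x'\notin D\}}\Big(1-\frac{\rho(x,x')}{t}\Big)_+d\nu_n(x,u)\,d\nu_n(x',u').
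\]
This is again an infimum of continuous functions of $\nu$, and it vanishes on $\mathcal S_0$. So the set on which it is less than $\epsilon$ is open and dense.

By the Baire category theorem, there is $\nu\in\mathcal S$ such that, for every $n<N$, we have $\Delta_D(\nu_n)=0$ and $\mu_n$ has no atoms outside $D$. A minimizing sequence in \eqref{eq:Delta} has a subsequence that converges to $h(u)$ almost everywhere on $(X\setminus D)\times U$. Its upper limit is a Borel function $\phi_n$ with $h(u)=\phi_n(x)$ for $\nu_n$-almost every $(x,u)$ with $x\notin D$. Put $v_n(x)=h^{-1}(\phi_n(x))$ when $\phi_n(x)\in h(U)$, and give $v_n$ a fixed value elsewhere. This map is Borel by (F2). We may therefore disintegrate $\nu_n$ with $K_n(x,\cdot)=\delta_{v_n(x)}$ for all $x\notin D$.

(b) Repeat the argument with strongly dispersed plans, $D=\emptyset$, the function $\nu\mapsto\Delta_\emptyset(\sum_n\nu_n)$, and Proposition \ref{prop:approx}(b). We obtain one Borel map $v$ whose graph carries $\sum_n\nu_n$, and hence carries every $\nu_n$.
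\end{proof}

\begin{remark}
({\bf Stochastic laws and constraints}) Under \eqref{eq:pair}, fact (F3) gives a plan with endpoint law $\mu_0\otimes\mu^f$, and this plan is dispersed outside $D=X$. Thus the controllability theorem of \cite{EGB} is the extreme case $D=X$ of part (a). Borel state and input constraints obeyed by $P$ can be preserved by including the indicator of the forbidden set among the components of $c$.
\end{remark}

The next proposition produces dispersed plans from a condition on individual trajectories.

\begin{proposition}\label{prop:select}
Let $\gamma\ll\mu_0\otimes\mu^f$ be a coupling of $\mu_0$ and $\mu^f$, and let $\Omega_0\subseteq\Omega$ be Borel. Suppose that for each thin $F$, $\gamma$-almost every pair $(x,y)$ is joined by a trajectory in $\Omega_0$ that avoids $F$. Then some dispersed plan is concentrated on $\Omega_0$ and has endpoint law $\gamma$. The same statement holds with ``strongly avoids'' and ``strongly dispersed.''
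\end{proposition}

\begin{proof}
We must make $\zeta$ diffuse given $\xi$ for each of the pairs $(\xi,\zeta)=(x_N,x_n)$, $0\leq n<N$. In the strong case, add the pairs $(x_0,x_n)$, $1\leq n<N$, to this list, remove from $\Omega_0$ the trajectories for which $x_0,\dots,x_{N-1}$ are not distinct, and read ``strongly avoids'' for ``avoids'' below.

By (F1), give $\Omega_0$ a complete separable metric, with the same Borel sets, for which all $x_n$ are continuous. Let $d_{\rm BL}$ be the bounded Lipschitz metric on $\PP(\Omega_0)$. Let $\mathcal K$ be the set of $\gamma$-equivalence classes of Borel maps $k:X\times X\to\PP(\Omega_0)$ such that $k(x,y)$ is almost surely concentrated on the trajectories from $x$ to $y$. With the distance $\int d_{\rm BL}(k,k')\,d\gamma$, this space is separable and its balls are convex. It is complete, since a Cauchy sequence has an almost everywhere convergent subsequence and the trajectories from $x$ to $y$ form a closed set. Each $k$ defines a plan $P_k=\int k\,d\gamma$ with endpoint law $\gamma$.

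For thin $F$, let $\mathcal K_F$ be the set of $k$ for which $P_k$-almost every trajectory avoids $F$. It is convex, and it is nonempty by (F3). By the Lindel\"of property, the intersection $\mathcal K_*$ of all the closures $\overline{\mathcal K_F}$ equals the intersection of countably many of them. Let $F^0$ be the union of the corresponding thin sets. It is thin, and
\begin{equation}\label{eq:stable}
\overline{\mathcal K_F}=\mathcal K_*\quad\text{for every thin }F\supseteq F^0.
\end{equation}
In particular, $\mathcal K_*$ is nonempty and complete.

Fix a pair $(\xi,\zeta)$ in the list. Let $\alpha$ be the law of the endpoint $\xi$, and define
\[
b(k)=\int\sum_zP_k(\zeta=z\mid\xi=y)^2\,d\alpha(y).
\]
Disintegrate $\gamma=\int\gamma_y\,d\alpha(y)$ with respect to that endpoint, and put $\Gamma=\int\gamma_y\otimes\gamma_y\,d\alpha(y)$. Then
\[
b(k)=\inf_{t>0}\int\!\!\iint\Big(1-\frac{\rho(\zeta(\omega),\zeta(\omega'))}{t}\Big)_+k(p)(d\omega)\,k(p')(d\omega')\,d\Gamma(p,p').
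\]
Both marginals of $\Gamma$ equal $\gamma$. Dominated convergence along almost everywhere convergent subsequences thus shows that each of these integrals is continuous in $k$. Hence $\{b<\epsilon\}$ is open.

To see that this set is dense in $\mathcal K_*$, let $V$ be an open ball of $\mathcal K$ centered in $\mathcal K_*$. Using \eqref{eq:stable}, choose successively $k_i\in V\cap\mathcal K_{F^{i-1}}$ for $i=1,\dots,M$, where $F^i$ is the union of $F^{i-1}$ and the set of conditional atoms of $\zeta$ given $\xi$ under $P_{k_i}$. For almost every value of $\xi$, the $M$ conditional laws of $\zeta$ have pairwise disjoint sets of atoms. The average $k=M^{-1}\sum_ik_i$ lies in $V\cap\mathcal K_{F^0}\subseteq V\cap\mathcal K_*$. Its conditional atoms have mass at most $1/M$, so $b(k)\leq1/M$.

The Baire category theorem now gives $k\in\mathcal K_*$ with $b(k)=0$ for every pair in the list. The plan $P_k$ has the required properties.
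\end{proof}

Proposition \ref{prop:select} and Theorem \ref{thm:pure} lead to the main controllability results.

\begin{theorem}\label{thm:avoid}
Let $\gamma\ll\mu_0\otimes\mu^f$ be a coupling of $\mu_0$ and $\mu^f$. Suppose that for each thin $F$, $\gamma$-almost every pair is joined by a trajectory that avoids $F$. Then deterministic laws steer $\mu_0$ to $\mu^f$, with $\mu_0,\dots,\mu_{N-1}$ nonatomic. If the trajectories can be chosen to strongly avoid $F$, one time-invariant deterministic law suffices.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:select} with $\Omega_0=\Omega$, and then Theorem \ref{thm:pure} with $D=\emptyset$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $\mu_0\in\PP(X)$ and let $B\subseteq X$ be a nonempty Borel set. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $y\in B$ and every countable $C\subseteq X$, $\mu_0$-almost every $x$ is joined to $y$ by a trajectory with $x_0,\dots,x_{N-1}\notin C$.
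\item For every $y\in B$, some stochastic laws steer $\mu_0$ to $\delta_y$, with $\mu_0,\dots,\mu_{N-1}$ nonatomic.
\item For every $\mu^f\in\PP(X)$ with $\mu^f(B)=1$, some deterministic laws steer $\mu_0$ to $\mu^f$, with $\mu_0,\dots,\mu_{N-1}$ nonatomic.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) follows from (iii) by taking $\mu^f=\delta_y$. Under the laws in (ii), almost every closed-loop trajectory ends at $y$ and misses a given countable set before time $N$. This gives (i).

Assume (i), and let $F$ be thin. By (F3), the set of pairs $(x,y)$ joined by a trajectory that avoids $F$ is universally measurable. For each $y\in B$, statement (i) with $C=F_y$ shows that its section at $y$ has full $\mu_0$-measure. By Fubini's theorem, the set has full $\mu_0\otimes\mu^f$-measure. Theorem \ref{thm:avoid} with $\gamma=\mu_0\otimes\mu^f$ gives (iii).
\end{proof}

\begin{remark}
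({\bf Scope of the criterion}) With $B=\operatorname{supp}\mu^f$, the case $C=\emptyset$ of (i) is an almost-everywhere form of \eqref{eq:pair}. Deterministic laws carry atoms to atoms, so the nonatomicity requirement in (iii) is automatic when $\mu^f$ is nonatomic. The equivalence concerns all targets on $B$, including Dirac measures. Condition (i) is not necessary for reaching one particular target, as the system $T(x,u)=x$ with $\mu^f=\mu_0$ shows.
\end{remark}

We now identify a class of systems for which strong avoidance follows from reachability. On a manifold, null sets and densities refer to Lebesgue measure in charts.

\begin{assumption}\label{ass:smooth}
The space $X$ is a second countable smooth manifold without boundary, of dimension $d\geq1$. The set $U\subseteq\R^m$ is compact and convex with nonempty interior. The map $T$ extends to a $C^\infty$ map $X\times U'\to X$, where $U'\supseteq U$ is open. For almost every $(x,u)\in X\times U$,
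\begin{equation}\label{eq:rank}
\operatorname{rank}\,[\,\partial_xT\ \ \partial_uT\,]=d,\qquad \partial_uT\neq0.
\end{equation}
\end{assumption}

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{ass:smooth}, let $F$ be thin. For Lebesgue-almost every pair $(x,y)$, each trajectory from $x$ to $y$ is a limit of trajectories from $x$ to $y$ that strongly avoid $F$.
\end{lemma}

\begin{proof}
We first show that the Borel set $Z$ of trajectories that do not strongly avoid $F$ is null. At an interior point of $X\times U$ where \eqref{eq:rank} holds, the fiber of $T$ is locally a manifold of dimension $m$. The map $(x,u)\mapsto x$ has nonzero differential along this fiber. Otherwise $\ker DT=\{0\}\times\R^m$, which would give $\partial_uT=0$. The map $u\mapsto T(x,u)$ also has nonzero differential. Level sets of a smooth map with nonzero differential are null. Fubini's theorem therefore shows that, for every thin $F'$, the sets
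\[
\{(x,u):T(x,u)\in F'_x\},\qquad\{(x,u):x\in F'_{T(x,u)}\}
\]
are null. For the second set we use local coordinates in which $T$ is a projection.

Let $x_0,u_0,\dots,u_{N-1}$ be independent, with positive densities on $X$ and $U$. Since $T$ is a submersion almost everywhere, induction shows that each $(x_n,u_n)$ has a density. Thus $x_{n+1}$ is diffuse given $x_n$, and $x_n$ is diffuse given $x_{n+1}$. The states form a Markov chain. It follows that $x_n$ is diffuse given $(x_0,\dots,x_{n-1})$ for $n\geq1$, and diffuse given $(x_{n+1},\dots,x_N)$ for $n<N$. Hence almost every trajectory strongly avoids $F$, so $Z$ is null.

Let $e=(x_0,x_N)$, a smooth map on $X\times(U')^N$. Let $O$ be relatively open in $\Omega$. We claim that the measurable set $e(O)\setminus e(O\setminus Z)$ is null. If not, it contains a Borel set $S$ of positive measure. By Sard's theorem and the Lebesgue density theorem, some $p\in S$ is both a regular value of $e$ and a density point of $S$. Choose $\omega\in O$ with $e(\omega)=p$. Since $e$ is a submersion at $\omega$, the set $e^{-1}(S)$ has density one there. Since $U$ is convex with nonempty interior, $O$ has positive lower density at $\omega$. So $O\cap e^{-1}(S)$ is not null. This is a contradiction, because that set is contained in $Z$.

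The lemma follows by letting $O$ range over a countable base of $\Omega$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let Assumption \ref{ass:smooth} hold, and let $\mu_0,\mu^f$ have densities. Suppose that \eqref{eq:pair} holds or, more generally, that some coupling $\gamma\ll\mu_0\otimes\mu^f$ of these measures is concentrated on $\{(x,y):y\in R_N^x\}$. Then there is a Borel map $v:X\to U$ such that the $N$th iterate of $x\mapsto T(x,v(x))$ pushes $\mu_0$ forward to $\mu^f$.
\end{theorem}

\begin{proof}
Under \eqref{eq:pair}, take $\gamma=\mu_0\otimes\mu^f$. In either case $\gamma$ has a Lebesgue density, so Lemma \ref{lem:smooth} verifies the strong hypothesis of Theorem \ref{thm:avoid}.
\end{proof}

\section{OPTIMAL CONTROL}

We turn to Problem \ref{prob:opt}. Throughout this section we use the hypotheses under which \cite{EGB} proves that $V_{\rm st}$ is attained. Thus $U$ is compact, $T$ and $c:X\times U\to\R$ are continuous, the supports $A$ of $\mu_0$ and $B$ of $\mu^f$ are compact, and \eqref{eq:pair} holds. Let $J=\sum_{n<N}c(x_n,u_n)$ be the cost of a trajectory. For $(x,y)\in A\times B$, let $c_N(x,y)$ be the minimum of $J$ over the trajectories from $x$ to $y$.

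\begin{theorem}\label{thm:value}
Under the hypotheses of this section, suppose that $c_N$ is continuous on $A\times B$.
\begin{enumerate}[(a)]
\item Suppose that for every $\epsilon>0$ and every thin $F$, $\mu_0\otimes\mu^f$-almost every $(x,y)$ is joined by a trajectory that avoids $F$ and has $J<c_N(x,y)+\epsilon$. Then $V_{\rm det}=V_{\rm st}$. If these trajectories can be chosen to strongly avoid $F$, then $V_{\rm inv}=V_{\rm st}$.
\item If Assumption \ref{ass:smooth} holds and $\mu_0,\mu^f$ have densities, then $V_{\rm inv}=V_{\rm det}=V_{\rm st}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take any stochastic laws that steer $\mu_0$ to $\mu^f$. Let $V$ be their cost and $\gamma^*$ the law of $(x_0,x_N)$ in closed loop, so that $\int c_N\,d\gamma^*\leq V$. Choose finite Borel partitions $(A_i)$ of $A$ and $(B_j)$ of $B$ such that $c_N$ oscillates by less than $\epsilon$ on each $A_i\times B_j$. Omitting null cells, form the standard block approximation
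\[
\gamma=\sum_{i,j}\gamma^*(A_i\times B_j)\ \mu_0(\cdot\mid A_i)\otimes\mu^f(\cdot\mid B_j).
\]
This is a coupling of $\mu_0$ and $\mu^f$ with $\gamma\ll\mu_0\otimes\mu^f$ and $\int c_N\,d\gamma\leq V+\epsilon$. Apply Proposition \ref{prop:select} with
\[
\Omega_0=\{x_0\in A,\ x_N\in B,\ J<c_N(x_0,x_N)+\epsilon\}.
\]
We obtain a dispersed plan $P$, or a strongly dispersed one, with $\int J\,dP\leq V+2\epsilon$.

The states reachable from $A$ in at most $N$ steps form a compact set. Setting $c$ equal to zero at all other states makes it bounded and changes none of the costs considered. Theorem \ref{thm:pure} now gives deterministic laws, or one time-invariant deterministic law, with cost $\int J\,dP$. Let $\epsilon\to0$ and take the infimum over $V$.

(b) Since $J$ is continuous, Lemma \ref{lem:smooth}, applied to minimizing trajectories, verifies the strong hypothesis of (a).
\end{proof}

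\begin{remark}
({\bf Attainment}) If some optimal plan is dispersed, then \eqref{eq:cost} gives optimal deterministic laws. In general the infimum is not attained, even in case (b). Take $N=1$, $X=\R$, $U=[-1,1]$, $T(x,u)=u$ and $c(x,u)=(u^2-x^2)^2$, with $\mu_0$ uniform on $[0,1]$ and $\mu^f$ uniform on $[-1,1]$. Choosing $u=\pm x$ with equal probabilities has cost zero. A deterministic choice of sign produces a density with values in $\{0,1\}$, so it cannot reach $\mu^f$.
\end{remark}

\section{EXAMPLES}

The first example applies the results to an underactuated system. The other two show what can fail without the avoidance conditions. In all three, $N=2$.

\subsection{Example 1: Double Integrator with Bounded Input}

Consider the double integrator of \cite{EGB}, taken here on $X=\R^2$:
\[
p_{n+1}=p_n+0.15\,q_n,\qquad q_{n+1}=q_n+u_n,\qquad |u_n|\leq0.25.
\]
Assumption \ref{ass:smooth} holds. The endpoints determine the inputs:
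\[
u_0=(p_2-p_0-0.3\,q_0)/0.15,\qquad u_1=q_2-q_0-u_0.
\]
For endpoints in $[-0.01,0.01]^2$, both inputs have modulus less than $0.18$. By Theorem \ref{thm:smooth}, any density on this square can be steered exactly to any other by applying one deterministic law twice. For every continuous $c$, the function $c_2$ is continuous, so such laws come arbitrarily close to the stochastic optimum. Each pair of endpoints has only one trajectory here, so agents cannot be kept apart by rerouting them between fixed endpoints.

\subsection{Example 2: A Smooth System that Requires Randomization}

Let $X=\R^2$ and $U=[0,1]$. Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[3,\infty)$, and put
\[
T((p,q),u)=(1-\vartheta(q))\,(u,3)+\vartheta(q)\,(p,6+u).
\]
Let $\mu_0$ and $\mu^f$ be uniform on $[0,1]^2$ and $[0,1]\times[6,7]$. Starting in $[0,1]^2$, we have $x_1=(u_0,3)$ and $x_2=(u_0,6+u_1)$, so \eqref{eq:pair} holds. Independent uniform inputs reach $\mu^f$ without creating atoms. So do the inputs $(u_0,u_1)=x_0$, which are functions of the initial state.

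Under deterministic feedback, however, $\mu_2$ is concentrated on the graph of $p\mapsto6+v_1(p,3)$, and hence differs from $\mu^f$. Condition (i) of Theorem \ref{thm:iff} fails at the target $(p,q)$ with $C=\{(p,3)\}$. Since $\partial_uT\neq0$ everywhere, the rank condition in \eqref{eq:rank} cannot be omitted from Theorem \ref{thm:smooth}.

\subsection{Example 3: A System that Requires a Clock}

Let $\mathbb T=\R/\mathbb Z$, $X=\{0,1,2\}\times\mathbb T$ and $U=\{0,1\}\times\mathbb T$. Define
\[
T((0,s),(0,t))=(0,s+\tfrac12),\qquad T((0,s),(1,t))=(1,t),\qquad T((i,s),u)=(2,s)\quad(i=1,2).
\]
Let $\mu_0$ and $\mu^f$ be uniform on $\{0\}\times\mathbb T$ and $B=\{1\}\times\mathbb T$. The trajectories between these circles have states $(0,s)$, $(0,s+\frac12)$, $(1,t)$. Condition (i) of Theorem \ref{thm:iff} holds, and deterministic steering is possible.

Every solution has $\mu_1=\mu_0$. Almost every agent must remain on the first circle at time $0$ and leave it at time $1$. Thus no time-invariant law works, even a stochastic one. Strong avoidance fails because $x_0$ determines $x_1$.

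\section{CONCLUSIONS}

For Borel discrete-time systems, we have characterized deterministic steering without intermediate atoms, to all measures on a target set, by the ability to reach each target point while avoiding countable sets. A two-sided avoidance condition also removes the dependence on time. Under Assumption \ref{ass:smooth} and for measures with densities, pairwise reachability is enough for this stronger conclusion.

The laws obtained are only Borel, and we give no stability estimate or algorithm for them. It would be useful to find conditions under which exact steering is possible with continuous laws. Another question is how far the absolute continuity of the endpoint coupling in Theorem \ref{thm:pure} can be relaxed.

\end{document}
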